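# Indexability under risk with switching penalties: A short proof and a corrected statement

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiarmed bandit problem; Switching penalties; Dynamic coherent risk measures; Indexability

## Abstract

This paper revisits the theorem of Malekipirbazari (2025) that each arm of a finite-state, discounted bandit with switching costs and a dynamic coherent risk measure $\varrho$ is indexable with respect to the Risk-Averse Switching Index (RASI). As printed, the single-arm problem measures the discounted playing time $T$ by $\varrho(T)$, whereas RASI measures it by $-\varrho(-T)$. Our contribution has three parts. First, we prove the theorem with either measure used consistently, by one factorization and without any lemma on optimal policies. Second, we show that the printed pairing is false under mean-semideviation with any positive weight. Third, we shorten the accompanying reduction of exit costs to a telescoping sum. Indexability here concerns the optimal first action from each initial state, and the index and the single-arm problem must range over the same policies. An example shows that neither restriction can be dropped.

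## 1. Introduction

In the multiarmed bandit (MAB) problem, a decision maker repeatedly chooses one of several Markovian projects, called arms, while the others stay frozen. Gittins (1979) describes the optimal risk-neutral policy through an index, the best achievable ratio of discounted reward to discounted time. Whittle (1988) views an index as a critical price. He calls an arm indexable if the set of states in which resting is optimal grows with the price of playing.

Malekipirbazari (2025), hereafter M25, brings both switching costs and risk aversion into this framework. The central result, Theorem 3 of M25, identifies the critical price with a ratio index, RASI. We give a short proof of this result after correcting its statement. A correction is unavoidable, because the literal statement is false.

### 1.1. Motivating example

Consider a firm that pays a setup cost to open a project and a rent for each period in which it runs. The project's duration is random. A cautious assessment of the rent emphasizes long durations, while a cautious assessment of income earned at a constant rate emphasizes short ones. Thus risk aversion produces two different measures of playing time. A break-even rent must be computed with the measure by which the rent is charged.

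### 1.2. Related work

#### 1.2.1. MAB problem with switching penalties

Banks and Sundaram (1994) show that switching costs rule out an optimal index policy in general, and that exit costs can be absorbed into entry costs. Asawa and Teneketzis (1996) introduce one index for the arm in play and another for the remaining arms. Niño-Mora (2008) treats these indices through a restless reformulation and computes them efficiently. These works are risk-neutral.

#### 1.2.2. Risk-averse MAB problem

Caro and Das Gupta (2022) obtain indexability of robust arms from a robust Bellman equation. Cohen and Treetanthiploet (2022) develop a Gittins index under nonlinear expectations. Both evaluate cost and price jointly, which leads to an index different from RASI.

The closest works are Malekipirbazari and Çavuş (2021), whose index is RASI without switching costs, and M25. The proof in M25 first uses a lemma on the persistence of optimal resting. It then derives separate inequalities for playing and resting, and treats the arm already in play by analogy. One step replaces $-\varrho(T)$ by $\varrho(-T)$, which is not valid for random $T$ in general.

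### 1.3. Our contributions

1. **A short proof of indexability.** Theorem 2 treats both measures of time, both actions, ties, and both index types in one argument. It covers the stationary rules of M25 and any other family of stopping times, provided that the index uses the same family. Proposition 1 admits policies that pause and resume, for time-homogeneous risk measures and with the supremum in the index enlarged accordingly.
2. **The limits of the statement.** Proposition 2 refutes the printed pairing of problem and index. Example 1 shows that the policy classes must match, and that no single stationary rule need be optimal from all initial states.
3. **A short removal of exit costs.** Theorem 1 reproves Theorem 1 of M25 without induction over switching epochs.

Comparing a priced objective with zero to characterize an optimal ratio is a classical device (Dinkelbach, 1967; Gittins, 1979), and M25 uses it too. We do not claim it as new. Our simplification is that it needs nothing beyond positive bounds on the denominator. The transformation in Theorem 1 is due to Banks and Sundaram (1994), and the telescoping argument is that of potential-based reward shaping (Ng et al., 1999).

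### 1.4. Outline of paper

Section 2 states the model, and Section 3 removes exit costs. Section 4 proves the main theorem and does not depend on Section 3. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Problem formulation

### 2.1. Problem description

We describe one arm and omit its label.

(i) The state space $\mathcal X$ is finite, and the discount factor is $\beta\in(0,1)$.

(ii) At step $t\ge1$, the arm is played ($u_t=1$) or rested ($u_t=0$). A played arm makes a Markov transition at a finite cost $c(x_t,x_{t+1})$. A rested arm keeps its state and costs nothing.

(iii) Playing after a rest incurs a switching cost $s\ge0$. The initial condition is $(x,a)$, where $x_1=x$ and the flag $u_0=a\in\{0,1\}$ records whether the arm is already in play.

(iv) A policy chooses $u_t$ deterministically from the history. Its discounted cost and playing time are
$$C=\sum_{t\ge1}\beta^{t-1}u_t\big[c(x_t,x_{t+1})+s(1-u_{t-1})\big],\qquad T=\sum_{t\ge1}\beta^{t-1}u_t .$$

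### 2.2. Preliminaries on dynamic coherent risk measures

Let $\mathcal F_t$ be generated by the states up to step $t$. Following Ruszczyński (2010), a one-step risk measure $\rho_t$ maps $\mathcal F_{t+1}$-measurable costs to $\mathcal F_t$-measurable ones. It is convex, monotone and positively homogeneous, and $\rho_t(Y+Z)=Y+\rho_t(Z)$ for $\mathcal F_t$-measurable $Y$. The standard example is mean-semideviation with weight $\kappa\in[0,1]$:
$$\rho_t(Z)=\mathbb E[Z\mid\mathcal F_t]+\kappa\,\mathbb E\big[(Z-\mathbb E[Z\mid\mathcal F_t])_+\mid\mathcal F_t\big].\tag{1}$$

Take uniformly bounded adapted costs $Z_2,Z_3,\dots$, with discounted partial sums $S_n=\sum_{t\le n}\beta^{t-1}Z_{t+1}$ and total $S$. Moving known terms inside each $\rho_t$ puts the nested risk of M25 in the form
$$\varrho(S)=\lim_{n\to\infty}\rho_1\circ\cdots\circ\rho_n(S_n).$$

Each composition is monotone, commutes with adding constants, and maps $0$ to $0$. Moreover, $\rho_n(S_{n-1})=S_{n-1}$, and $|S-S_n|=O(\beta^n)$ uniformly. Hence the limit exists, depends on the costs only through $S$, and inherits these three properties. In particular, for constants $m$ and $M$,
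$$m\le S\le M\quad\Longrightarrow\quad m\le\varrho(S)\le M.\tag{2}$$

### 2.3. The single-arm problem

Define two measures of playing time,
$$W^+=\varrho(T),\qquad W^-=-\varrho(-T).$$
Fix one of them and call it $W$. At price $\nu\in\mathbb R$, the single-arm problem is to minimize
$$J_\nu=\varrho(C)+\nu W.\tag{3}$$

Problem (15) of M25 is (3) with $W=W^+$. It is derived by relaxing the requirement that exactly one arm be played to $\varrho(\sum_iT^i)=1/(1-\beta)$, and then separating the arms approximately. The same requirement also gives $-\varrho(-\sum_iT^i)=1/(1-\beta)$, from which the same steps lead to $W=W^-$.

We admit the policy of never playing, and the policies that play at steps $1,\dots,\tau-1$ and then rest forever. Here $\tau$ ranges over a nonempty family $\mathcal T$ of stopping times with $1<\tau\le\infty$. The family may depend on $(x,a)$.

This includes the setting of M25, where policies are stationary rules $\pi:\mathcal X\to\{0,1\}$. Since a rested arm does not move, such a rule rests forever once it rests. These rules therefore correspond to the finite family of first entrance times into sets not containing $x$. One may also let $\mathcal T$ contain all stopping times.

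An action is *optimal at $(x,a)$* if the infimum of (3) over the policies beginning with that action equals the overall infimum. For stationary rules, these infima are minima. Let $\Theta_a(\nu)$ be the set of states $x$ for which resting is optimal at $(x,a)$. The arm is *indexable with index $\mu$* if both sets $\Theta_a(\nu)$ increase with $\nu$ and
$$\mu(x,a)=\inf\{\nu:x\in\Theta_a(\nu)\}.$$

## 3. Switching costs in risk-averse bandit models

Section 2 charges only for entering an arm. This loses no generality. Consider several arms, of which exactly one, $i_t$, is played at step $t$. Let $i_0$ be the arm initially in play. If there is none, let $i_0$ be a dummy arm with zero exit cost.

**Theorem 1.** *Suppose that arm $i$ has playing cost $c^i$, entry cost $s^i$ and exit cost $d^i$. Replace these by $c^i-(1-\beta)d^i$, $s^i+d^i$ and $0$. Then the risk of the total discounted cost changes by the constant $-d^{i_0}$ under every policy. In particular, the optimal policies are unchanged.*

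**Proof.** Whether or not a switch occurs, the cost at step $t$ changes by
$$(d^{i_t}-d^{i_{t-1}})-(1-\beta)d^{i_t}=\beta d^{i_t}-d^{i_{t-1}}.$$
The discounted sum of these changes telescopes to $-d^{i_0}$ on every path, and $\varrho$ commutes with adding constants. □

## 4. Indexability and indices with switching costs

### 4.1. The index and the main theorem

A subscript $\tau$ refers to the policy that plays until $\tau$ from $(x,a)$. Thus
$$C_\tau=(1-a)s+\sum_{t<\tau}\beta^{t-1}c(x_t,x_{t+1}),\qquad T_\tau=\sum_{t<\tau}\beta^{t-1}.$$

**Definition 1.** The index associated with $W$ is
$$\mu(x,a)=\sup_{\tau\in\mathcal T}r_\tau,\qquad r_\tau=\frac{-\varrho(C_\tau)}{W_\tau}.\tag{4}$$
We write $\mu^+$ for $W=W^+$ and $\mu^-$ for $W=W^-$.

For $W=W^-$, the ratio is $\varrho(C_\tau)/\varrho(-T_\tau)$. Hence $\mu^-$ is RASI, as defined in Eqs. (16) and (17) of M25.

**Theorem 2.** *Let problem (3) and index (4) use the same $W\in\{W^+,W^-\}$ and the same family $\mathcal T$. At every $(x,a)$, resting is optimal if and only if $\nu\ge\mu(x,a)$, and playing is optimal if and only if $\nu\le\mu(x,a)$. Consequently,*
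$$\Theta_a(\nu)=\{x:\mu(x,a)\le\nu\},$$
*and the arm is indexable with the finite index $\mu$.*

**Proof.** Since $1\le T_\tau\le1/(1-\beta)$, property (2) places $W_\tau$ in the same interval. As $C_\tau$ is uniformly bounded, $\mu$ is finite. Never playing costs $0$, while playing until $\tau$ costs $W_\tau(\nu-r_\tau)$. Factors lying between two positive constants do not affect whether an infimum is negative, zero or positive. Therefore
$$\operatorname{sgn}\,\inf_{\tau\in\mathcal T}W_\tau(\nu-r_\tau)=\operatorname{sgn}\,\inf_{\tau\in\mathcal T}(\nu-r_\tau)=\operatorname{sgn}\big(\nu-\mu(x,a)\big).$$
So playing is better than, tied with, or worse than resting according as $\nu$ is below, equal to, or above $\mu(x,a)$. □

Theorem 2 settles Theorem 3 of M25 as follows.

- The subproblem as printed is always indexable, with index $\mu^+$.
- RASI is always the index of the subproblem with $W=W^-$.
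- The printed statement holds whenever $W^+_\tau=W^-_\tau$ for all $\tau\in\mathcal T$. This is the identity that its original proof assumes. It is true, for example, for risk-neutral evaluation and for deterministic arms.

The proof uses $\varrho$ only through (2). It requires neither convexity nor a Bellman equation, and the supremum need not be attained.

### 4.2. Policies that pause and resume

The following extension is not needed for the stationary rules of M25. Call $\varrho$ *time-homogeneous* if $\rho_t(Z)$ is one fixed function of the current state, the current action, and the values of $Z$ at the possible next states. Measure (1) with fixed $\kappa$ has this property.

**Proposition 1.** *If $\varrho$ is time-homogeneous, Theorem 2 holds with all deterministic history-dependent policies admitted, provided that the supremum in (4) is taken over all such policies that play at step 1.*

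**Proof.** Let $P$ and $N$ be the infima of (3) over the policies that begin by playing and by resting, respectively. The proof of Theorem 2 gives $\operatorname{sgn}P=\operatorname{sgn}(\nu-\mu)$.

A policy that begins by resting either never plays, or first plays after $k\ge1$ rests. The number $k$ is deterministic because the state is frozen. Deleting these rests leaves a policy $\pi'$ that begins by playing. By time-homogeneity and positive homogeneity, the original policy costs
$$\beta^k\big[J_\nu(\pi')+as\big]\ge\beta^kP,$$
where $J_\nu(\pi')$ is evaluated from $(x,a)$. Thus $\min\{0,\beta P\}\le N\le0$. If $P<0$, then $P<N$, and otherwise $N=0$. In both cases $\operatorname{sgn}(P-N)=\operatorname{sgn}P$. □

## 5. Numerical examples

### 5.1. Setup

Take three states $o,g,b$. Playing in $o$ leads to $g$ or $b$ with probability $1/2$ each, and both are absorbing. Use measure (1). Only the first transition is random, so a total cost with values $z$ and $z'$ on the two branches has risk
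$$p\max\{z,z'\}+q\min\{z,z'\},\qquad p=\tfrac12+\tfrac\kappa4,\quad q=\tfrac12-\tfrac\kappa4 .$$
For a policy that begins by playing in $o$, let $G$ be its discounted playing time in $g$. Then $0\le G\le h:=\beta/(1-\beta)$.

### 5.2. RASI is not the index of the printed subproblem

**Proposition 2.** *For every $\kappa\in(0,1]$, $\beta\in(0,1)$ and $s\ge0$, there is an arm with nonpositive playing costs such that $\mu^+(o,a)<\mu^-(o,a)$ for both flags $a$. This holds for stationary rules, for all stopping times, and for the policies of Proposition 1.*

**Proof.** Let $c(g,g)=-\gamma$ with $q\gamma h>s$, and let all other playing costs be zero. Put $\sigma=(1-a)s$. By monotonicity, every policy that begins by playing satisfies
$$-\varrho(C)\le q\gamma G-\sigma,\qquad W^+\ge1+pG,\qquad W^-\ge1+qG.$$
The stationary rule that rests only in $b$ attains equality in all three, with $G=h$. For $w>0$, the function $(q\gamma G-\sigma)/(1+wG)$ increases in $G$ and is positive at $h$. Policies with a negative numerator cannot exceed this value. Since $p>q$,
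$$\mu^+(o,a)=\frac{q\gamma h-\sigma}{1+ph}<\frac{q\gamma h-\sigma}{1+qh}=\mu^-(o,a).\qquad\square$$

For instance, take $\kappa=1$, $\beta=1/2$, $\gamma=4$ and $s=1/2$. RASI at $(o,1)$ equals $4/5$, while the critical price of the printed subproblem is $4/7$. At $\nu=2/3$, RASI prescribes playing, although resting is the only optimal action.

### 5.3. The remaining restrictions are needed

**Example 1.** Let $\kappa=1$, $\beta=1/2$, $0<s<1/27$, and
$$c(o,g)=-1,\qquad c(o,b)=-\tfrac43,\qquad c(g,g)=-1,\qquad c(b,b)=0.$$
Start from $(o,1)$. Playing in $b$ earns nothing and cannot reduce $W$, so we may rest there. For policies that stop once, either $G=0$ or $1/2\le G\le1$, and
$$-\varrho(C)=\begin{cases}13/12,&G=0,\\ (5+G)/4,&G\ge1/2,\end{cases}\qquad W^-=1+\frac G4,\qquad W^+=1+\frac{3G}4 .$$

*The policy classes must match.* Stationary rules allow only $G\in\{0,1\}$ and give $\mu^-(o,1)=6/5$. General stopping times give $11/9$, attained at $G=1/2$. Playing in $g$ only at steps $3,5,7,\dots$ gives $G=1/3$ and a net reward of $(1-s)/3$ in $g$. Its ratio is $(16-3s)/13>11/9$. The three classes therefore have three different critical prices.

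*Optimality depends on the initial state.* Consider stationary rules, and note that $\mu^\pm(g,1)=1$.

- With $W^-$ and $\nu=7/6$, the choices $G=0$ and $G=1$ cost $1/12$ and $-1/24$. The optimal rule from $(o,1)$ thus plays in $g$, whereas only resting is optimal from $(g,1)$.
- With $W^+$ and $\nu=4/5$, these choices cost $-17/60$ and $-1/10$. The optimal rule from $(o,1)$ thus rests in $g$, whereas only playing is optimal from $(g,1)$.

In neither case is one rule optimal from all initial states. In particular, the first entrance into $\Theta_1(\nu)$ need not be an optimal stopping time.

## 6. Conclusions

Once the single-arm problem and its index use the same measure of time and the same policies, indexability follows from the factorization $J_\nu=W(\nu-r)$ and positive bounds on $W$. RASI is the critical price for the measure $-\varrho(-T)$, but in general not for the measure $\varrho(T)$ printed in M25. The result concerns the optimal first action of a single arm. It makes no claim about the optimality of the resulting index policy for several arms, and it does not bear on the empirical performance reported in M25. Which of $\mu^+$ and $\mu^-$ gives the better heuristic is a question for future work.

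## References

Asawa, M., & Teneketzis, D. (1996). Multi-armed bandits with switching penalties. *IEEE Transactions on Automatic Control*, 41(3), 328–348.

Banks, J. S., & Sundaram, R. K. (1994). Switching costs and the Gittins index. *Econometrica*, 62(3), 687–694.

Caro, F., & Das Gupta, A. (2022). Robust control of the multi-armed bandit problem. *Annals of Operations Research*, 317, 461–480.

Cohen, S. N., & Treetanthiploet, T. (2022). Gittins' theorem under uncertainty. *Electronic Journal of Probability*, 27(17), 1–48.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13(7), 492–498.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41(2), 148–164.

Malekipirbazari, M. (2025). Optimizing sequential decision-making under risk: Strategic allocation with switching penalties. *European Journal of Operational Research*, 321(1), 160–176.

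Malekipirbazari, M., & Çavuş, Ö. (2021). Risk-averse allocation indices for multiarmed bandit problem. *IEEE Transactions on Automatic Control*, 66(11), 5522–5529.

Ng, A. Y., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In *Proceedings of the 16th International Conference on Machine Learning* (pp. 278–287).

Niño-Mora, J. (2008). A faster index algorithm and a computational study for bandits with switching costs. *INFORMS Journal on Computing*, 20(2), 255–269.

Ruszczyński, A. (2010). Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 125(2), 235–261.

Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25(A), 287–298.
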